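# Private Non-convex Learning at the Cost of Verifying a Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the excess population risk of a nonprivate nonconvex optimizer can be matched under differential privacy (DP). Existing answers are tied to a particular algorithm and landscape condition. We give a conversion that applies to arbitrary bounded losses.

Suppose that a stochastic gradient method reaches excess risk $\alpha$ with $m\ge\alpha^{-2}$ calls to a bounded-variance oracle. Suppose that this holds throughout a known convex model containing the bounded reweightings of the population. Then an $(\epsilon,\delta)$-DP algorithm reaches excess population risk $O(\alpha)$ from $\tilde O(m+\sqrt{mH\log(1/\delta)}/\epsilon)$ samples. Here $H$ is the description length of a near-optimal solution. It is $\tilde O(d)$ for Lipschitz losses on a bounded set in $\mathbb R^d$, and can be far smaller.

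More generally, a solver that tolerates root-mean-square error $\gamma\le\alpha$ in its queries can be matched with $\tilde O(\gamma^{-2}+\sqrt{H\log(1/\delta)}/(\gamma\epsilon))$ samples, however many iterations it takes. Both terms are optimal up to logarithmic factors. The conversion is statistical, and its post-processing is not computationally efficient in general.

## 1 Introduction

Stochastic nonconvex optimization seeks a parameter $\omega$ with small risk $F_P(\omega)=\mathbb E_{z\sim P}f(\omega,z)$, given a dataset $S$ of $n$ independent samples from an unknown population $P$. Differential privacy [Dwork et al., 2006] limits the influence of each sample on the output. We measure its cost as follows.

**Definition 1.1. (Utility measures)** For a distribution $Q$, let $\mathrm{ex}_Q(\omega)=F_Q(\omega)-\inf F_Q$. Identify $S$ with its empirical distribution. An algorithm $\mathcal A$ has *excess empirical risk* $\mathbb E\,\mathrm{ex}_S(\mathcal A(S))$ and *excess population risk* $\mathbb E\,\mathrm{ex}_P(\mathcal A(S))$.

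For convex Lipschitz losses, the optimal population risk is of order $1/\sqrt n+\sqrt{d\log(1/\delta)}/(n\epsilon)$ [Bassily et al., 2019]. Privacy is therefore essentially free once $n\gtrsim d/\epsilon^2$. [Zhang et al., 2021] ask whether this can happen for nonconvex losses. They study stagewise DP-SGD with early momentum under smoothness, the Polyak-Łojasiewicz (PL) condition and one-point weak quasi-convexity. We study the question without fixing the optimizer or the landscape.

### 1.1 Related Works and Gaps

Logarithmic factors are omitted in this subsection.

**Existing Excess Empirical Risk for Nonconvex Loss**

E-1) The convex rate is attainable for quasar-convex losses [Lowy et al., 2024]. Faster rates are known under Kurdyka-Łojasiewicz conditions, with bounds that involve the smoothness or weak convexity constant [Menart et al., 2024].

E-2) A solver that makes $K$ queries in dimension $p$ and tolerates error $\gamma$ can be run on noisy answers. Composition then asks for $\sqrt{Kp}/(\gamma\epsilon)$ samples. Private multiplicative weights [Hardt and Rothblum, 2010] reduces the dependence on $K$, but pays for the size of the data universe.

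E-3) General reductions from robustness to privacy [Asi et al., 2023; Hopkins et al., 2023] pay linearly for the dimension of the output. The optimization guarantees of the wrappers in [Afzali et al., 2026] use convexity or quasi-concavity. The conversion of [Moran and Yan, 2026] concerns binary classification.

**Existing Excess Population Risk for Nonconvex Loss**

P-1) For general Lipschitz losses, the exponential mechanism gives $\sqrt{d/n}+d/(n\epsilon)$ [Ganesh et al., 2023]. This is vacuous at $n=d$.

P-2) For smooth PL losses with condition number $\kappa$, [Lowy et al., 2023] obtain a bound proportional to $\kappa/n+\kappa^2d/(n\epsilon)^2$.

P-3) An $m$-step stochastic gradient method can be made private by spending a fresh batch on each step, at a total cost of $m\sqrt d/\epsilon$ samples. Reusing the data through the transfer theorem of [Bassily et al., 2016] requires $\epsilon$ to be as small as the tolerated error.

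**Gaps**

The first gap concerns generality. Sharp private guarantees have been derived one method at a time. *Does a nonprivate guarantee by itself imply an equally good private one?*

The second gap concerns the quantities being paid for. The Gaussian noise in E-2 and P-3 is charged for every iteration and every parameter. *Is either charge necessary?*

The third gap concerns generalization. At constant $\epsilon$, a DP transcript can bias a later query by a constant. *Can reused data nevertheless give the nonprivate sampling error?*

### 1.2 Our Contributions

**Overview**

We show that a near-optimal solution can be found privately whenever near-optimality can be *verified* by checking that the mean of one bounded vector statistic is small. Bounded-variance stochastic gradient methods, error-tolerant solvers and benign landscapes all supply such certificates (Section 4). This addresses the three gaps together, under the model assumption below.

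**Algorithm Design**

Our algorithm, DP-Cert, maintains exponential weights over possible solutions. Each round tests one certificate with Gaussian noise. A certificate with a poor solution pushes up the weight of the good hypotheses, and this can happen only a limited number of times.

This search adapts exploration-by-optimization [Lattimore and György, 2021; Foster et al., 2022]. The closest version is that of [Chen and Rakhlin, 2025], who treat local privacy and query oracles. It is also related to the statistical query characterization of [Feldman, 2017].

Those works do not address a reused sample. For that we give the samples random weights and extrapolate, in the analysis only, to weight zero, where a training sample becomes a test sample.

**Assumptions**

The main theorems need no convexity, smoothness or Lipschitz continuity. The certificates must be sound on a known convex set of distributions that contains the factor-two reweightings of $P$. A finite collection of candidate sets is also allowed. The population result assumes nothing about the empirical landscape.

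**Excess Risks**

Certificates with accuracy $\alpha$ and tolerance $\gamma\le\alpha$ give excess population risk $O(\alpha)$ from

$$n=\tilde O\Big(\frac1{\gamma^2}+\frac{\sqrt{H\log(1/\delta)}}{\gamma\epsilon}\Big)$$

samples (Theorem 3.5). Both terms are necessary (Theorem 3.6). For an $m$-step stochastic gradient method with $m=d$ and constant $\epsilon$, this lowers the generic cost in P-3 from $d^{3/2}$ to $\tilde O(d)$.

## 2 Preliminaries

### 2.1 Stochastic Nonconvex Optimization

The parameter set $\mathcal W$ is arbitrary, the data universe $\mathcal Z$ is a measurable space, and $|f|\le1$. All functions of $z$ are measurable. We also regard a finitely supported distribution on $\mathcal W$ as a parameter, with the averaged loss. Sampling from it at the end preserves expected risk.

Throughout, $\alpha,\gamma,\epsilon\in(0,1]$, $\delta\in(0,1/e]$ and $\lambda=\min\{\alpha,\gamma\}$. Norms are Euclidean, $C$ denotes a sufficiently large absolute constant, and $\tilde O$ hides factors polylogarithmic in $1/\lambda$ and $H$.

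**Assumption 2.1. (Certificates)** We are given a set $\mathcal Q$ of distributions and a finite set $\mathcal C$ of pairs $c=(\omega_c,\phi_c)$, where $\phi_c:\mathcal Z\to\mathbb R^p$ and $\|\phi_c(z)\|\le1$. They satisfy:

- *Soundness.* If $Q\in\mathcal Q$, $c\in\mathcal C$ and $\|\mathbb E_Q\phi_c\|\le\gamma$, then $\mathrm{ex}_Q(\omega_c)\le\alpha$.
- *Completeness.* Every distribution $Q$ on $\mathcal Z$ has a $c\in\mathcal C$ with $\|\mathbb E_Q\phi_c\|\le\gamma/8$.

**Assumption 2.2. (Model and prior)** We are given $H\ge1$ and a prior $\pi$ on a finite set of hypotheses $h=(\omega_h,\mathcal Q_h)$, where each $\mathcal Q_h\subseteq\mathcal Q$ is convex. Call $h$ *valid* if $\mathrm{ex}_P(\omega_h)\le\alpha$ and $\mathcal Q_h$ contains every distribution $Q$ with $\frac12\le dQ/dP\le2$. The valid hypotheses have prior mass at least $e^{-H}$.

**Remark 1.** Neither $p$ nor $|\mathcal C|$ appears in our bounds. For a distribution-free guarantee, take every $\mathcal Q_h$ to contain all distributions. Smaller models are also covered. For example, if $\mathbb E_Pzz^\top\succeq2\mu I$, the reweightings of $P$ lie in the convex model $\{Q:\mathbb E_Qzz^\top\succeq\mu I\}$. No empirical distribution with fewer samples than coordinates lies in that model.

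**Remark 2.** For $L$-Lipschitz losses on a set of radius $D$ in $\mathbb R^d$ and a single model, a net gives $H=O(d\log(2+LD/\alpha))$. If a known class of $N$ predictors contains an $\alpha$-optimal one, then $H=\max\{1,\log N\}$, whatever the number of trainable parameters. Priors of this kind underlie the representation dimension of [Beimel et al., 2013].

### 2.2 Differential Privacy

**Definition 2.1. (Differential privacy)** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for every event $O$ and all datasets $S,S'$ differing in one sample.

**Theorem 2.1.**

(a) [Bun and Steinke, 2016] Adding independent $\mathcal N(0,I)$ noise to $M$ adaptive queries of $\ell_2$-sensitivity $\Delta$ is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=M\Delta^2/2$.

(b) [McSherry and Talwar, 2007] Given $M$ scores of sensitivity $\Delta$, choosing one with probability proportional to $\exp(-\beta\cdot\text{score})$ is $(2\beta\Delta,0)$-DP. The expected score exceeds the minimum by at most $(\log M)/\beta$.

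### 2.3 Sample Weights and Extrapolation

Let $k$ be the least positive integer with $2^k\ge10^4k^3/\lambda^2$, so that $k=O(\log(2/\lambda))$. Put $x_0=1/(4k^2)$, and for $0\le j\le k$ let

$$x_j=\frac{1+x_0}2-\frac{1-x_0}2\cos\frac{j\pi}k,\qquad a_j=\prod_{l\ne j}\frac{x_l}{x_l-x_j}.$$

The following is Richardson extrapolation at Chebyshev nodes.

**Lemma 2.2.** Every polynomial $g$ of degree at most $k$ satisfies $g(0)=\sum_ja_jg(x_j)$. Moreover, $\sum_j|a_j|\le5/3$.

Define

$$b_j=|a_j|+\frac1{3(k+1)},\qquad Z=\sum_j\frac{b_j}{x_j},\qquad q_j=\frac{b_j}{Zx_j}.\tag{1}$$

Then $\sum_jb_j\le2$, $1\le Z\le8k^2$ and $q_j\ge1/(48k^3)$. A *random weight* equals $x_j$ with probability $q_j$.

## 3 DP Certificate Search with Random Sample Weights

### 3.1 Algorithm Description

The algorithm uses two objects that can be computed without access to the data.

**Lemma 3.1.**

(a) For every $c$ and $h$ there is a vector $u(c,h)$ of norm at most one such that

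$$Q\in\mathcal Q_h,\quad F_Q(\omega_c)-F_Q(\omega_h)>\alpha\quad\Longrightarrow\quad\langle\mathbb E_Q\phi_c,u(c,h)\rangle\ge\gamma.\tag{2}$$

(b) For every distribution $\nu$ on hypotheses, one can measurably choose a distribution $p_\nu$ on $\mathcal C$ such that

$$\sup_{z\in\mathcal Z}\ \mathbb E_{c\sim p_\nu}\mathbb E_{h\sim\nu}\langle\phi_c(z),u(c,h)\rangle\le\gamma/4.\tag{3}$$

Let $J=\lceil\log_2(2/\alpha)\rceil$. DP-Cert uses blocks $S_1,\dots,S_{J+1}$ of size $B$, in one of two modes.

- In *empirical mode*, every block is $S$, all weights are one, and $s_{\min}=1$.
- In *population mode*, the blocks are disjoint and $B=\lfloor n/(J+1)\rfloor$. The samples receive independent random weights, and $s_{\min}=x_0$.

Set $T=\lceil H(32/(\gamma s_{\min}))^2\rceil$ and $\eta=\sqrt{H/T}$.

> **Algorithm 1: DP-Cert**
>
> 1. Run Algorithm 2 on each of $S_1,\dots,S_J$, and collect the $JT$ candidates.
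> 2. Output a candidate $\omega$ with probability proportional to $\exp(-\epsilon BF_{S_{J+1}}(\omega)/8)$.

> **Algorithm 2: Search**, on samples $z_1,\dots,z_B$ with weights $s_1,\dots,s_B$
>
> Set $\pi_1=\pi$. For $t=1,\dots,T$:
>
> 1. Draw $c_t\sim p_{\pi_t}$.
> 2. Release $y_t=g_t+\xi_t$, where $g_t=\frac1B\sum_is_i\phi_{c_t}(z_i)$ and $\xi_t\sim\mathcal N(0,I_p)$.
> 3. Set $\pi_{t+1}(h)\propto\pi_t(h)\exp(\eta\langle y_t,u(c_t,h)\rangle)$.
>
> Return the candidates $\omega_{c_1},\dots,\omega_{c_T}$.

### 3.2 Algorithm Analysis

All proofs are in the Supplement.

**Privacy Analysis**

**Theorem 3.2. (Differential privacy)** If $B\ge8\sqrt{JT\log(1/\delta)}/\epsilon$, then Algorithm 1 is $(\epsilon,\delta)$-DP in both modes, with no assumption on the dataset.

**Excess Empirical Risk**

**Theorem 3.3. (Excess empirical risk)** Suppose Assumption 2.1 holds. Suppose the hypotheses with $S\in\mathcal Q_h$ and $\mathrm{ex}_S(\omega_h)\le\alpha$ have prior mass at least $e^{-H}$. If

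$$n\ge C\Big(\frac{\sqrt{JH\log(1/\delta)}}{\gamma\epsilon}+\frac{\log(JT)}{\alpha\epsilon}\Big),$$

then the empirical mode is $(\epsilon,\delta)$-DP and has excess empirical risk at most $4\alpha$.

**Remark 3.** The algorithm need not find a certificate that passes its test. It only has to visit one whose solution is good. For gradient certificates, this bypasses the problem of privately finding a stationary point.

**Excess Population Risk**

Fix a valid hypothesis $h$. Call a distribution $Q$ *faithful* if $Q\in\mathcal Q_h$ and, for every $\omega$,

$$\mathrm{ex}_P(\omega)>10\alpha\quad\Longrightarrow\quad F_Q(\omega)-F_Q(\omega_h)>\alpha.$$

The next theorem says that the weighted training sample, viewed through the transcript, behaves like a faithful distribution. It plays the role that uniform stability usually plays.

**Theorem 3.4. (Generalization)** Suppose Assumption 2.1 holds, $h$ is valid, and $B\ge C(k^7/\lambda^2+\sqrt{kT})$. Let $Y=(c_t,y_t)_{t\le T}$ be the transcript of Algorithm 2 on independent samples from $P$ with random weights. Let $G(z,Y)\in[-2,2]$ be measurable, with $\mathbb E_{z\sim Q}G(z,Y)\ge0$ for every $Y$ and every faithful $Q$. Then

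$$\mathbb E\,\frac1B\sum_{i=1}^Bs_iG(z_i,Y)\ge-\frac{\gamma s_{\min}}4.$$

**Remark 4.** As in [Jung et al., 2020], the proof studies the law of a sample given the transcript. Here that law can be much farther than $\gamma$ from $P$. We use the fact that it is almost a polynomial in the sample's weight. Soundness bounds the excess loss from below at every weight, which prevents cancellation between the weight groups.

**Theorem 3.5. (Excess population risk)** Suppose Assumptions 2.1 and 2.2 hold, and

$$n\ge Ck\Big(\frac{k^7+\log H}{\lambda^2}+\frac{k^{5/2}\sqrt{H\log(1/\delta)}}{\gamma\epsilon}+\frac{k+\log H}{\alpha\epsilon}\Big).\tag{4}$$

Then the population mode is $(\epsilon,\delta)$-DP and has excess population risk at most $12\alpha$.

**Theorem 3.6. (Optimality)** Let $N,D\ge1$ be integers, $\alpha\le1/96$, $\gamma=\alpha/(4\sqrt N)$, $H=ND$ and $\delta\le\epsilon/\sqrt D$. There is a loss for which Assumptions 2.1 and 2.2 hold for every $P$, with the following property. Any $(\epsilon,\delta)$-DP algorithm with excess population risk at most $12\alpha$ on every $P$ needs

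$$n=\Omega\Big(\frac1{\gamma^2}+\frac{\sqrt H}{\gamma\epsilon}\Big).$$

**Remark 5.** The lower bound covers the range $\alpha/\sqrt H\lesssim\gamma\lesssim\alpha$. For smaller $\gamma$, direct selection among the hypotheses is cheaper, as it needs $\tilde O(H/\alpha^2+H/(\alpha\epsilon))$ samples.

## 4 Applications

A *query* is a map from $\mathcal Z$ to a Euclidean unit ball, such as $z\mapsto\nabla f(\omega,z)/L$.

### 4.1 Arbitrary Nonprivate Optimizers

A *bounded-variance oracle* for $Q$ answers each query $q$ with a fresh random vector whose law depends only on $q$. The answer has mean $\mathbb E_Qq$ and expected squared error at most one. For gradient queries, this is the usual stochastic first-order oracle with variance $L^2$.

**Corollary 4.1. (Stochastic gradient methods)** Consider a method that uses finitely many random bits and makes $m\ge\alpha^{-2}$ adaptive queries. Suppose its expected excess risk is at most $\alpha$ for every $Q\in\mathcal Q$ and every bounded-variance oracle for $Q$. Under Assumption 2.2, an $(\epsilon,\delta)$-DP algorithm attains excess population risk $O(\alpha)$ with

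$$n=\tilde O\Big(m+\frac{\sqrt{mH\log(1/\delta)}}\epsilon\Big).$$

The method may use any initialization, step-size schedule, momentum or preconditioner. Up to logarithms, privacy needs no additional samples when $H\log(1/\delta)\le m\epsilon^2$.

The next corollary allows the solver to be arbitrarily slow.

**Corollary 4.2. (Error-tolerant solvers)** Consider a deterministic solver that makes adaptive queries $q_1,\dots,q_K$ and receives answers $v_1,\dots,v_K$. Suppose that for every $Q\in\mathcal Q$ its output is $\alpha$-optimal whenever

$$\frac1K\sum_{t=1}^K\|v_t-\mathbb E_Qq_t\|^2\le\gamma^2.$$

Then Assumption 2.1 holds with parameters $(\alpha,\gamma/2)$. Hence Theorems 3.3 and 3.5 apply, with no dependence on $K$ or on the query dimension.

### 4.2 Benign Landscapes

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with radius $D$ and normal cone $N(\omega)$. Suppose the gradients $\nabla f(\cdot,z)$ are equicontinuous and bounded by $L$. Let $\mathcal Q$ be a known convex model containing the factor-two reweightings of $P$. In this subsection $\tilde O$ also hides logarithms of $LD$.

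**Corollary 4.3.** Suppose that for all $Q\in\mathcal Q$, every $\omega$ with $\mathrm{dist}(-\nabla F_Q(\omega),N(\omega))\le g$ is $\alpha$-optimal, where $g\le L$. Then excess population risk $12\alpha$ is attainable under $(\epsilon,\delta)$-DP with

$$n=\tilde O\Big(\frac{L^2}{g^2}+\frac{L\sqrt{d\log(1/\delta)}}{g\epsilon}+\frac1{\alpha^2}+\frac1{\alpha\epsilon}\Big).$$

Strict saddles may also be allowed. Suppose the Hessians are equicontinuous with Frobenius norm at most $L_2$. At interior points, it then suffices to impose the hypothesis where $\nabla^2F_Q(\omega)\succeq-g_2I$. The same bound holds with $L/g+L_2/g_2$ in place of $L/g$.

**Remark 6.** No smoothness constant appears. For example, suppose the excess risk is at most $A$ times the stationarity measure. Then we obtain the convex-type population rate $\tilde O\big((1+AL)(1/\sqrt n+\sqrt{d\log(1/\delta)}/(n\epsilon))\big)$.

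## 5 Conclusion

We showed that the sample cost of private nonconvex learning is controlled by the tolerance needed to verify a solution and by the square root of its description length. This converts bounded-variance stochastic gradient guarantees into private population guarantees. The sample bound is optimal up to logarithms among conversions of this generality.

Three limitations remain. The public computation can take exponential time or more. The model must be known and must contain the reweightings of the population. Finally, we do not cover arbitrary sample-based learners, and we cannot remove the dependence on $K$ for solvers that need every individual answer to be accurate.

## Supplement

### A Proofs of Lemma 2.2, Lemma 3.1 and Theorem 3.2

**Lemma 2.2.** The first claim is Lagrange interpolation. For the second, let $\mathsf T_k$ be the Chebyshev polynomial, and apply the first claim to $g(x)=\mathsf T_k\big(\frac{1+x_0-2x}{1-x_0}\big)$. We have $g(x_j)=(-1)^j$, which is the sign of $a_j$. Hence

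$$\sum_j|a_j|=g(0)=\tfrac12(\varrho^k+\varrho^{-k}),\qquad\varrho=\frac{2k+1}{2k-1}.$$

Since $1\le\varrho^k\le3$, this is at most $5/3$. ∎

**Lemma 3.1.** (a) The distributions in the premise of (2) form a convex set. If it is empty, take $u=0$. Otherwise, soundness shows that its image under $Q\mapsto\mathbb E_Q\phi_c$ avoids the ball of radius $\gamma$. Let $v$ be the minimum-norm point of the closure of this convex image, and take $u=v/\|v\|$. Every point of the image has inner product at least $\|v\|\ge\gamma$ with $u$.

(b) Consider the payoff $\langle\phi_c(z),\mathbb E_{h\sim\nu}u(c,h)\rangle\in[-1,1]$. By completeness, against every distribution of $z$ some $c$ has expected payoff at most $\gamma/8$. For each finite subset of $\mathcal Z$, the minimax theorem therefore gives a distribution on $\mathcal C$ with payoff at most $\gamma/8$ on that subset. By compactness of the simplex, one distribution works for all $z$.

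Fix an ordered finite $\gamma/8$-net of the simplex in $\ell_1$. Some element of it satisfies (3), and we take the first. This choice is measurable because the left side of (3) is continuous in $\nu$ for each element of the net. ∎

**Theorem 3.2.** Condition on the weights. Each of the $JT$ queries has sensitivity at most $2/B$. Thus $\rho\le2JT/B^2\le\epsilon^2/(32\log(1/\delta))$, and the searches are $(\epsilon/2,\delta)$-DP by Theorem 2.1(a). The selection scores have sensitivity $2/B$, so the last step is $(\epsilon/2,0)$-DP. Composition finishes the proof. ∎

### B Progress of the Search

Fix a set of certificates, called *good*. In Algorithm 2, let $\tau$ be the first $t$ for which $c_t$ is good, with $\tau=T+1$ if there is none. Write $\bar s=\frac1B\sum_is_i\in[s_{\min},1]$.

**Lemma B.1.** Let $\mathcal V$ be a fixed set of hypotheses with $\pi(\mathcal V)\ge e^{-H}$. Suppose that for all $h\in\mathcal V$ and $t\le T$,

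$$\mathbb E\big[\mathbf 1_{t<\tau}\big(\langle g_t,u(c_t,h)\rangle-\gamma\bar s\big)\big]\ge-\gamma s_{\min}/4.\tag{5}$$

Then $\mathbb P[\tau>T]\le1/2$.

*Proof.* Let

$$M_t=\sum_h\pi(h)\exp\Big(\eta\sum_{l\le t}\langle y_l,u(c_l,h)\rangle\Big),\qquad M_0=1.$$

Condition on the data, the weights, the first $t-1$ rounds and $c_t$. Apply Jensen's inequality over $\xi_t$, then Hoeffding's lemma over $h$:

$$\mathbb E\log\frac{M_t}{M_{t-1}}\le\frac{\eta^2}2+\log\mathbb E_{h\sim\pi_t}e^{\eta\langle g_t,u(c_t,h)\rangle}\le\eta^2+\eta\,\mathbb E_{h\sim\pi_t}\langle g_t,u(c_t,h)\rangle.$$

By (3), the average of the right side over $c_t$ is at most $\eta^2+\eta\gamma\bar s/4$. The event $\{t\le\tau\}$ is determined before round $t$. Setting $A=\mathbb E\sum_{t\le T}\mathbf 1_{t<\tau}\bar s$, we obtain

$$\mathbb E\log M_{\min\{\tau,T\}}\le\eta^2T+\eta\gamma(A+1)/4.$$

For a lower bound, keep only the terms $h\in\mathcal V$ and apply Jensen's inequality under $\pi(\cdot\mid\mathcal V)$. The terms $\mathbf 1_{t\le\tau}\langle\xi_t,u(c_t,h)\rangle$ have mean zero. Use (5) for $t<\tau$, and $\langle g_t,u\rangle\ge-1$ for $t=\tau$. This gives

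$$\mathbb E\log M_{\min\{\tau,T\}}\ge-H+\eta\big(\gamma A-T\gamma s_{\min}/4-1\big).$$

Combining the two bounds and using $4\sqrt{HT}\le T\gamma s_{\min}/8$,

$$\tfrac34\gamma A\le2\sqrt{HT}+2+\tfrac14T\gamma s_{\min}\le\tfrac38T\gamma s_{\min}.$$

Finally, $A\ge Ts_{\min}\mathbb P[\tau>T]$. ∎

**Proof of Theorem 3.3.** Call $c$ good if $\mathrm{ex}_S(\omega_c)\le2\alpha$, and let $\mathcal V$ be the set of hypotheses in the statement. For $t<\tau$ and $h\in\mathcal V$, implication (2) with $Q=S$ gives $\langle g_t,u(c_t,h)\rangle\ge\gamma$. So (5) holds.

All $J$ searches fail with probability at most $2^{-J}\le\alpha/2$. Excess risk never exceeds two, so the best candidate has expected excess at most $3\alpha$. Selection adds at most $8\log(JT)/(n\epsilon)\le\alpha$. Privacy follows from Theorem 3.2. ∎

### C Proof of Theorem 3.4

Let $\mathbb P$ be the law of the actual experiment, and let $\mathbb P_s$ be its law when the first weight is fixed to $s$. Under $\mathbb P_0$, the sample $z_1$ is independent of $Y$. Write $P[\cdot]$ for integration over $z\sim P$ with $Y$ fixed. Put $r^2=T/B^2$, which is at most $1/(64k)$ by the assumption on $B$.

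**Step 1: dependence on one weight.** Let $v_t=\phi_{c_t}(z_1)/B$, so that $y_t=\mu_t+sv_t+\xi_t$, where $\mu_t$ is the contribution of the other samples. For the analysis, append a scalar observation $y_{T+1}=sv_{T+1}+\xi_{T+1}$ with standard Gaussian noise, where $\mu_{T+1}=0$ and $v_{T+1}=(r^2-\sum_{t\le T}\|v_t\|^2)^{1/2}$.

The rule for drawing $c_t$ from the past does not depend on $s$. Therefore

$$L_s:=\frac{d\mathbb P_s}{d\mathbb P_0}=\exp\big(sX-s^2r^2/2\big),\qquad X=\sum_{t\le T+1}\langle v_t,y_t-\mu_t\rangle.$$

Since $\mathbb E_0L_s=1$ for every real $s$, we have $X\sim\mathcal N(0,r^2)$ under $\mathbb P_0$.

Expand $L_s=\sum_l(sr)^l\mathrm{He}_l(X/r)/l!$ in Hermite polynomials, which are orthogonal with squared norm $l!$. In $\sum_ja_jL_{x_j}-1$, Lemma 2.2 cancels all terms of degree at most $k$. Hence

$$\mathbb E_0\Big|1-\sum_ja_jL_{x_j}\Big|\le\frac53\Big(\sum_{l>k}\frac{r^{2l}}{l!}\Big)^{1/2}\le2^{-k}.\tag{6}$$

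For $s\in[0,1]$, the event $|X|\le1/4$ implies $L_s\in I:=[2/3,4/3]$. By Cauchy–Schwarz,

$$\mathbb E_0\,\mathrm{dist}(L_s,I)\le(e^{r^2}-1)^{1/2}\big(2e^{-1/(32r^2)}\big)^{1/2}\le2^{-k}.\tag{7}$$

Let $R_j(z,Y)=\mathbb E_0[L_{x_j}\mid z_1=z,Y]$. This is the density of $(z_1,Y)$ under $\mathbb P_{x_j}$ with respect to its product law under $\mathbb P_0$. Let $\tilde R_j$ be $R_j$ clipped to $I$. Jensen's inequality, (6) and (7) give

$$\mathbb E_0P|R_j-\tilde R_j|\le2^{-k},\qquad\mathbb E_0P\Big|1-\sum_ja_j\tilde R_j\Big|\le3\cdot2^{-k}.\tag{8}$$

For each $Y$, put $\tilde R=\sum_jb_j\tilde R_j\le8/3$. Define distributions $Q_j\propto\tilde R_jP$ and $Q_Y\propto\tilde RP$. Their densities with respect to $P$ lie in $[1/2,2]$, so they belong to $\mathcal Q_h$.

**Step 2: one fixed certificate works in every weight group.** Write $\Delta_\omega(z)=f(\omega,z)-f(\omega_h,z)$. By completeness, choose $c^*$ with $\|P\phi_{c^*}\|\le\gamma/8$. Let $\psi$ be the vector $(\phi_{c^*},\frac12\Delta_{\omega_{c^*}})$ minus its $P$-mean. Then $\|\psi\|\le3$, and $\psi$ does not depend on the data.

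Set $V_j=\frac1{Bq_j}\sum_i\mathbf 1_{s_i=x_j}\psi(z_i)$. A sum of $B$ independent centered vectors of norm at most $3$ has norm at least $t$ with probability at most $2e^{-t^2/(18B)}$ [Pinelis, 1994]. Since $q_j\ge1/(48k^3)$ and $B\ge Ck^7/\lambda^2$,

$$\mathbb E\big[\|V_j\|\mathbf 1_{\|V_j\|>\lambda/8}\big]\le\frac6{q_j}e^{-Bq_j^2\lambda^2/1152}\le2^{-k}.$$

Let $E_j$ be the set of transcripts with $\|P[\tilde R_j\psi]\|>\lambda/3$. On $E_j$, let $e(Y)$ be the unit vector along $P[\tilde R_j\psi]$, and put $e(Y)=0$ elsewhere. The algorithm treats the weighted samples symmetrically, so

$$\mathbb E_{x_j}\langle e(Y),\psi(z_1)\rangle=\mathbb E\langle e(Y),V_j\rangle.$$

Since $\mathbb P$ is a mixture of the laws $\mathbb P_{x_l}$, (8) gives $\mathbb P(E_j)\le\frac43\mathbb P_0(E_j)+2^{-k}$. Thus

$$\frac\lambda3\mathbb P_0(E_j)\le3\cdot2^{-k}+\mathbb E\langle e(Y),V_j\rangle\le4\cdot2^{-k}+\frac\lambda8\mathbb P(E_j)\le5\cdot2^{-k}+\frac\lambda6\mathbb P_0(E_j).$$

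It follows that $\mathbb P_0(E_j)\le30\cdot2^{-k}/\lambda$.

Let $E$ be the union of the $E_j$ and the event $P|1-\sum_ja_j\tilde R_j|>\lambda/5$. By (8) and Markov's inequality,

$$\mathbb P_0(E)\le\big(30(k+1)+15\big)2^{-k}/\lambda\le75k\,2^{-k}/\lambda.$$

**Step 3: $Q_Y$ is faithful when $Y\notin E$.** For such $Y$, we have $\|\mathbb E_{Q_j}\psi\|\le\lambda/2$ for every $j$. This has two consequences:

- $\|\mathbb E_{Q_j}\phi_{c^*}\|\le\gamma$, so $\omega_{c^*}$ is $\alpha$-optimal for $Q_j$.
- $\mathbb E_{Q_j}\Delta_{\omega_{c^*}}\ge P\Delta_{\omega_{c^*}}-\lambda\ge-2\alpha$, because $\omega_h$ is $\alpha$-optimal for $P$.

Together they give

$$P[\tilde R_j(\Delta_\omega+3\alpha)]\ge0\qquad\text{for every }j\text{ and every }\omega.\tag{9}$$

Suppose that $\mathbb E_{Q_Y}\Delta_\omega\le\alpha$. Using $|\Delta_\omega+3\alpha|\le5$, and then (9) with $a_j\le b_j$,

$$P[\Delta_\omega+3\alpha]\le\alpha+\sum_ja_jP[\tilde R_j(\Delta_\omega+3\alpha)]\le\alpha+P[\tilde R(\Delta_\omega+3\alpha)]\le\alpha+\tfrac83\cdot4\alpha.$$

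Hence $P\Delta_\omega\le9\alpha$ and $\mathrm{ex}_P(\omega)\le10\alpha$. This is the contrapositive of faithfulness.

**Step 4: conclusion.** By symmetry and (1),

$$\mathbb E\,\frac1B\sum_is_iG(z_i,Y)=\sum_jq_jx_j\,\mathbb E_{x_j}G(z_1,Y)=\frac1Z\,\mathbb E_0P\Big[\sum_jb_jR_jG\Big].$$

Replacing each $R_j$ by $\tilde R_j$ changes the last expectation by at most $4\cdot2^{-k}$. The quantity $P[\tilde RG]$ is nonnegative off $E$ by Step 3, and it is at least $-16/3$ on $E$. Since $Z\ge1$, the whole expression is at least $-404k\,2^{-k}/\lambda$. By the choice of $k$, this is at least $-\lambda/(16k^2)\ge-\gamma s_{\min}/4$. ∎

### D Proof of Theorem 3.5

We have $J\le k$ and $T=O(Hk^4/\gamma^2)$. Thus (4) implies the conditions of Theorems 3.2 and 3.4.

Call $c$ good if $\mathrm{ex}_P(\omega_c)\le10\alpha$. For a valid $h$ and a round $t$, define

$$G(z,Y)=\mathbf 1_{t<\tau}\big(\langle\phi_{c_t}(z),u(c_t,h)\rangle-\gamma\big).$$

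If $t<\tau$ and $Q$ is faithful, then the premise of (2) holds. So $\mathbb E_QG(\cdot,Y)\ge0$ for every $Y$ and every faithful $Q$. Theorem 3.4 now gives exactly (5).

By Lemma B.1, each search visits a good certificate with probability at least $1/2$. The $J$ searches are independent, so the best candidate has expected population excess at most $10\alpha+2\cdot2^{-J}\le11\alpha$.

The last block is independent of the candidates. By Theorem 2.1(b) and the sub-Gaussian maximal inequality, selection adds at most

$$\frac{8\log(JT)}{\epsilon B}+2\sqrt{\frac{2\log(2JT)}B}\le\alpha.\qquad∎$$

### E Proofs of the Corollaries

**Corollary 4.2.** Fix a finite $\gamma/8$-net of the unit ball. Each sequence $v_1,\dots,v_K$ of net points determines the solver's queries and its output $\omega_c$. Define

$$\phi_c(z)=\frac1{2\sqrt K}\big(q_t(z)-v_t\big)_{t\le K}.$$

The hypothesis is soundness with tolerance $\gamma/2$. For any $Q$, answering each query with the net point nearest its true mean gives $\|\mathbb E_Q\phi_c\|\le\gamma/16$. This is completeness. ∎

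**Corollary 4.1.** We may assume $\alpha\le1/14$. Put

$$\ell=\lceil4\log(2/\alpha)\rceil,\qquad\gamma=\tfrac14\min\{m^{-1/2},\ \alpha\ell^{-1/2}\}.$$

We construct certificates with parameters $(14\alpha,\gamma)$, after which Theorem 3.5 gives the claim. Rounding below is to fixed finite $\gamma/8$-nets of the unit ball and of $[-1,1]$.

*Construction.* Fix any distribution $\bar Q$. For each of the $R$ equally likely seeds $r$, run the method and answer every query with its rounded $\bar Q$-mean. Call the queries $q_{r,t}$, the answers $v_{r,t}$ and the output $o_r$. Let $f_r$ be the rounded value of $F_{\bar Q}(o_r)$. Define

$$\phi_c(z)=\frac1{\sqrt{8R}}\Big(m^{-1/2}\big(q_{r,t}(z)-v_{r,t}\big)_{t\le m},\ f(o_r,z)-f_r\Big)_{r\le R}.$$

Let $\omega_c$ be the mixture that draws $\ell$ independent seeds and returns the $o_r$ with the smallest $f_r$ among them. Then $\|\phi_c\|\le1$ and $\|\mathbb E_{\bar Q}\phi_c\|\le\gamma/8$. Only finitely many certificates arise as $\bar Q$ varies.

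*Soundness.* Let $Q\in\mathcal Q$ satisfy $\|\mathbb E_Q\phi_c\|\le\gamma$. Put $D_r=\sum_t\|\mathbb E_Qq_{r,t}-v_{r,t}\|^2$ and $e_r=F_Q(o_r)-f_r$. Then $\mathbb E_rD_r\le1/2$ and $\mathbb E_re_r^2\le\alpha^2/(2\ell)$.

We use a rare-correction oracle, a device familiar from lower bounds [Arjevani et al., 2023]. For a query $q$, let $v$ be its rounded $\bar Q$-mean, and put $e=\mathbb E_Qq-v$ and $\theta=\|e\|^2/(1+\|e\|^2)$. Answer $v+e/\theta$ with probability $\theta$, and answer $v$ otherwise. This oracle is unbiased for $Q$ and has variance at most one.

With seed $r$, it reproduces the run on $\bar Q$ with probability $\prod_t(1+\|\mathbb E_Qq_{r,t}-v_{r,t}\|^2)^{-1}\ge e^{-D_r}$. Excess risk is nonnegative, so the method's guarantee implies

$$\mathbb E_r\big[e^{-D_r}\mathrm{ex}_Q(o_r)\big]\le\alpha.$$

At least half of the seeds have $D_r\le1$. At most a quarter have both $D_r\le1$ and $\mathrm{ex}_Q(o_r)>11\alpha$. So at least a quarter have excess at most $11\alpha$. Consequently,

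$$\mathrm{ex}_Q(\omega_c)\le11\alpha+2(3/4)^\ell+2\sqrt{\ell\,\mathbb E_re_r^2}\le14\alpha.\qquad∎$$

**Corollary 4.3.** For $\omega\in\mathcal W$ and $v\in N(\omega)$ with $\|v\|\le L$, pair $\omega$ with

$$\phi(z)=\frac{\nabla f(\omega,z)+v}{2L}.$$

These certificates are sound with $\gamma=g/(2L)$. For any $Q$, a minimizer $\omega$ of $F_Q$ and $v=-\nabla F_Q(\omega)$ give mean zero. By compactness and equicontinuity, the statistics are totally bounded in the supremum norm over $z$. A finite $\gamma/8$-net chosen among them is therefore complete. Apply Theorem 3.5 with the prior of Remark 2.

For strict saddles, use

$$\phi(z)=\frac1{\sqrt8}\Big(\frac{\nabla f(\omega,z)+v}L,\ \frac{\nabla^2f(\omega,z)-V}{L_2}\Big).$$

Here $V$ is symmetric with $\|V\|_F\le L_2$, and is positive semidefinite when $\omega$ is interior. The same argument applies with $\gamma=\min\{g/L,g_2/L_2\}/\sqrt8$. ∎

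### F Proof of Theorem 3.6

Let $\mathcal W=\{\pm1\}^{N\times D}$, with rows $\omega_j$. A sample is $z=(j,v)$, where $j\in[N]$ and $v\in\{\pm1\}^D\cup\{0\}$. The loss is $f(\omega,z)=-\langle\omega_j,v\rangle/D$.

For the query $q(z)=e_j\otimes v/\sqrt D$, we have $F_Q(\omega)=-\langle\omega,\mathbb E_Qq\rangle/\sqrt D$. Returning the signs of an answer with error at most $2\gamma$ gives excess at most $4\gamma\sqrt N=\alpha$. Corollary 4.2 thus gives Assumption 2.1 with $\mathcal Q$ containing all distributions. The uniform prior gives Assumption 2.2.

Put $\beta=48\alpha\le1/2$. In both constructions below, $j$ is uniform.

*Sampling term.* Draw $\sigma\in\{\pm1\}^N$ uniformly. Given $j$, let $v=\pm(1,\dots,1)$, with a sign of mean $\beta\sigma_j$. The excess is $\frac\beta N\sum_j(1-\sigma_j\bar\omega_j)$, where $\bar\omega_j$ is the average of row $j$.

The two laws of the dataset obtained by flipping $\sigma_j$ have KL divergence at most $3n\beta^2/N$. If $n\le N/(6\beta^2)$, Pinsker's inequality gives $\mathbb E\sigma_j\bar\omega_j\le1/2$. The expected excess is then at least $24\alpha$. Hence $n=\Omega(N/\alpha^2)=\Omega(\gamma^{-2})$.

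*Privacy term.* We use the fingerprinting argument of [Dwork et al., 2015]. Draw $\mu$ uniformly from $[-1,1]^{N\times D}$. Let $v=0$ with probability $1-\beta$. Otherwise, let $v$ have independent signs with mean vector $\mu_j$.

Then $F_P(\omega)=-\beta\langle\omega,\mu\rangle/(ND)$, and the expected minimum is $-\beta/2$. Excess at most $12\alpha=\beta/4$ forces $\mathbb E\langle\omega,\mu\rangle\ge ND/4$.

Let $A_i=\mathbf 1_{v_i\ne0}\langle\omega_{j_i},v_i-\mu_{j_i}\rangle$. Differentiating the likelihood and integrating by parts gives

$$\sum_i\mathbb EA_i=\sum_{j,l}\mathbb E\Big[(1-\mu_{jl}^2)\frac\partial{\partial\mu_{jl}}\mathbb E[\omega_{jl}\mid\mu]\Big]=2\,\mathbb E\langle\omega,\mu\rangle\ge\frac{ND}2.$$

Condition on $\mu$, $j_i$ and $v_i\ne0$. Define $A_i'$ like $A_i$, but compute $\omega$ after replacing $v_i$ in the input by an independent copy. Then $A_i'$ has mean zero and variance at most $D$, and both variables are bounded in absolute value by $2D$. Applying DP to their positive and negative parts bounds the conditional mean of $A_i$ by

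$$(e^\epsilon-1)\sqrt D+4\delta D\le6\epsilon\sqrt D.$$

Therefore $6n\beta\epsilon\sqrt D\ge ND/2$, which gives $n=\Omega(N\sqrt D/(\alpha\epsilon))=\Omega(\sqrt H/(\gamma\epsilon))$. ∎
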